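# Estimating Falsification Adaptive Sets under Heterogeneous Effects: Two Discrete Instruments versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the falsification adaptive set (FAS) be learned from data? We study this question in the heterogeneous effects model of Masten and Poirier, with a binary treatment, a continuous outcome in $[0,1]$, discrete instruments, and $c$-dependence relaxations of exogeneity. Suppose the observed densities are Lipschitz and the outcome density in each treatment group is bounded away from zero. With one or two instruments, we give a pointwise consistent estimator of the FAS for the average treatment effect. With three or more instruments taking sufficiently many values, no pointwise consistent estimator exists. This holds on a compact family of infinitely differentiable distributions, on which the FAS is close to either $[-3/4,-1/4]$ or $[-3/4,1/4]$. At some fixed member of the family, every estimator errs by almost $1/4$ with probability approaching at least one half along a subsequence. A guess that ignores the data has almost the same worst-case error. The example also shows that the Bernstein sieve approximation to the FAS need not converge, even when the population densities are known.

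**JEL classification:** C14; C18; C26

**Keywords:** Instrumental Variables, Falsification, Partial Identification, Consistent Estimation

## 1 Introduction

Masten and Poirier (2018b; henceforth MP) recommend that a researcher whose model is refuted report the *falsification adaptive set*. This is the union of the identified sets of all minimal relaxations that the data do not refute. In the linear instrumental variable model, it is computed from a few 2SLS coefficients.

With heterogeneous effects and continuous outcomes, MP characterize each identified set by an infinite dimensional linear program. They propose a sieve approximation and conjecture that, under regularity conditions, the approximate FAS converges to the true one (their section 5.2). They leave a full analysis of estimation open.

We determine how many discrete instruments this approach can accommodate if the FAS is to be estimable under smoothness conditions. The answer is two.

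First, we construct a family of smooth distributions with three multivalued instruments on which the FAS for the average treatment effect (ATE) has no consistent estimator (theorem 1 and corollary 1). For some members of the family, the FAS says that the ATE is at most about $-1/4$. For the others, it nearly equals the no assumption bounds and extends to about $1/4$. No procedure can tell these cases apart at every member, even asymptotically. Many impossibility results in partial identification concern distributions that drift with the sample size. Here the distribution is fixed.

Second, no scheme that evaluates the densities at finitely many points per step converges to the FAS throughout this family (corollary 2). This covers MP's Bernstein polynomial sieve.

Third, we give an estimator that is consistent with one or two instruments, whatever their finite supports (theorem 2). With any number of instruments, it is asymptotically never too small.

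MP write their continuous outcome results for binary instruments and note that discrete instruments can be allowed. Our counterexample uses that generality, and we do not settle the case of three or more binary instruments. Our results do not concern the linear model. Appendix A discusses related work. Appendices B and C contain the proofs.

## 2 The Heterogeneous Effects Model

Let $X\in\{0,1\}$ be the treatment and let $Y_0,Y_1\in[0,1]$ be continuously distributed potential outcomes. We observe $Y=Y_X$, $X$, and instruments $Z=(Z_1,\ldots,Z_L)$ with finite support $\mathcal Z$.

Write $\pi_z=\mathbb P(Z=z)$ and $\pi_{\ell v}=\mathbb P(Z_\ell=v)$. Let $g_{xz}(y)$ be the joint density of $(Y,X,Z)$ at $(y,x,z)$, and let $g_x=(g_{xz})_{z\in\mathcal Z}$.

**Assumption S** (Smoothness). Each $g_{xz}$ is Lipschitz on $[0,1]$. There is a $\lambda>0$ such that $\sum_z g_{xz}(y)\ge\lambda$ for all $x$ and $y$.

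For $c\in[0,\infty)^L$, MP relax exogeneity to $c$-dependence (Masten and Poirier 2018a):
$$
|\mathbb P(Z_\ell=v\mid Y_x=y)-\pi_{\ell v}|\le c_\ell\quad\text{for all }x,\ell,v\text{ and almost all }y.
$$
The baseline model is $c=0$. Any $c_\ell\ge1$ leaves $Z_\ell$ unrestricted.

For $u\in\mathbb R^{\mathcal Z}$, put $u_\bullet=\sum_z u_z$ and $u_{\ell v}=\sum_{z:z_\ell=v}u_z$. Define the polyhedral cone
$$
\mathcal K(c)=\{u\ge0:\ |u_{\ell v}-\pi_{\ell v}u_\bullet|\le c_\ell u_\bullet\text{ for all }\ell,v\}.
$$

**Definition 1.** A *completion* of $Y_x$ at $c$ is an integrable function $f:[0,1]\to\mathbb R^{\mathcal Z}$ with $\int f=\pi$ such that $f(y)\ge g_x(y)$ and $f(y)\in\mathcal K(c)$ almost everywhere.

A completion is a candidate density for $(Y_x,Z)$. The difference $f-g_x$ describes the units with $X=1-x$. Completions $f^0$ of $Y_0$ and $f^1$ of $Y_1$ can always be joined, by making $Y_0$ and $Y_1$ independent given $(X,Z)$. As in MP, the identified set for the ATE is therefore
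$$
\Theta(c)=\Big\{\int y\,\big(f^1_\bullet(y)-f^0_\bullet(y)\big)\,dy:\ f^0,f^1\text{ are completions at }c\Big\}.
$$
Let $\mathcal C=\{c\ge 0:\Theta(c)\ne\emptyset\}$. The falsification frontier FF is the set of componentwise minimal elements of $\mathcal C$, and
$$
\mathrm{FAS}=\bigcup_{c\in\mathrm{FF}}\Theta(c).
$$

Samples are i.i.d. An estimator $\widehat S_n$ is *consistent* at a distribution if the Hausdorff distance $d_H(\widehat S_n,\mathrm{FAS})$ tends to zero in probability under that distribution. We assume that the events that $\widehat S_n$ meets, or contains, a given interval are measurable.

## 3 Three or More Instruments

### 3.1 A Family of Falsified Distributions

Let $\Omega=\{0,1\}^{\mathbb N}$ with the product topology. Let $\Omega_0$ be the set of sequences with finitely many ones.

**Theorem 1.** Let $L\ge3$ and $\eta\in(0,1/4)$. There are an integer $J$, depending on $\eta$, and distributions $\{P_\omega:\omega\in\Omega\}$ of $(Y,X,Z)$, each falsifying the baseline model, with the following properties.

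1. The distribution of $(X,Z)$ does not depend on $\omega$. Each instrument is uniform on $J$ values, $Z$ has full product support, and $0<\mathbb P(X=1\mid Z_\ell=v)<1$ for all $\ell,v$.
2. Assumption S holds with a common $\lambda$. The densities are infinitely differentiable, and each derivative is bounded uniformly in $\omega$.
3. The densities depend continuously on $\omega$ in the supremum norm. Their values at any given $y$ depend on at most one coordinate of $\omega$.
4. Let $U(\omega)=1/4$ if $\omega\in\Omega_0$, and $U(\omega)=-1/4$ otherwise. Then
$$
[-\tfrac34+\eta,\ U(\omega)-\eta]\ \subseteq\ \mathrm{FAS}(P_\omega)\ \subseteq\ [-\tfrac34-\eta,\ U(\omega)+\eta].
$$

In this family, some values of the vector $Z$ occur only among the treated, and individual densities $g_{xz}$ may vanish. Assumption S allows both.

### 3.2 Implications for Estimation and Computation

No finite number of coordinates of $\omega$ determines whether $\omega\in\Omega_0$. A category argument turns this into a statistical lower bound.

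**Corollary 1.** Consider the family in theorem 1.

1. For every estimator $\widehat S_n$, there is a fixed $\omega$ such that
$$
\limsup_{n\to\infty}P_\omega^n\Big(d_H\big(\widehat S_n,\mathrm{FAS}(P_\omega)\big)\ge\tfrac14-\eta\Big)\ge\tfrac12.
$$
2. Suppose $\liminf_n P_\omega^n(\mathrm{FAS}(P_\omega)\subseteq\widehat S_n)\ge1-\alpha$ for every $\omega$. Then, on a dense $G_\delta$ set of sequences $\omega\notin\Omega_0$,
$$
\limsup_{n\to\infty}P_\omega^n\Big(\widehat S_n\supseteq[-\tfrac34+\eta,\tfrac14-\eta]\Big)\ge1-\alpha.
$$

The error in part 1 is essentially the largest possible for this family, since the constant guess $[-3/4,0]$ errs by at most $1/4+\eta$.

Part 2 requires only pointwise coverage. It says that a valid confidence set keeps returning to nearly the no assumption bounds, at distributions whose FAS lies well below zero.

The obstruction remains when there is no sampling error.

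**Corollary 2.** For each $M$, let $S_M$ be a set computed from the distribution of $(X,Z)$ and the values of the densities at a prespecified finite set of points. Then, for the family in theorem 1, there is an $\omega$ with
$$
\limsup_{M\to\infty}d_H\big(S_M,\mathrm{FAS}(P_\omega)\big)\ge\tfrac14-\eta.
$$

MP's Bernstein approximation of order $M$ uses the densities only at the points $m/M$. Hence, once multivalued instruments are allowed, infinite differentiability does not ensure that it converges to the FAS. Adding tolerances to the linear programs does not change this.

### 3.3 How the Example Works

The following informal description may help in reading appendix B. Let $\varepsilon_\ell$ measure how tightly exogeneity of $Z_\ell$ is imposed. The frontier consists of the maximal feasible vectors $\varepsilon$.

The unobserved values of $Y_1$ must be divided among three regions, in proportions $w_0,w_-,w_+$, each with a small floor. Only the third region has high outcomes. After rescaling, $c$-dependence is approximately
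$$
\varepsilon_1w_0+\varepsilon_2(w_-+w_+)\le1,\qquad
\varepsilon_1(w_-+w_+)+\phi(\varepsilon_1)\le\beta,\qquad
\varepsilon_1w_-+\varepsilon_3w_+\le\beta.
$$
Here $\beta$ is slightly below one, and $\phi\ge0$ is a very small function that vanishes for $\varepsilon_1\le1$.

At frontier points with $\varepsilon_1$ slightly above one, the first constraint pushes mass into $w_-+w_+$ until the second binds. There are then two cases.

- If $\phi(\varepsilon_1)=0$, then $\varepsilon_3$ can be raised only as far as $\varepsilon_1$. Mass moves freely between $w_-$ and $w_+$, so the identified set is wide.
- If $\phi(\varepsilon_1)>0$, by however little, then $\varepsilon_3$ can be raised further. This forces $w_+$ down to its floor.

At frontier points with $\varepsilon_1\le1$, the proportion $w_+$ is also at its floor. So the FAS reveals whether $\phi$ vanishes just to the right of one. We arrange for this to happen exactly when $\omega\in\Omega_0$.

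## 4 One or Two Instruments

Estimate each $g_{xz}$ by a histogram with $\lceil n^{1/4}\rceil$ equal bins. Let $\widehat\Theta$ and $\widehat{\mathcal C}$ be the objects of section 2 for the resulting distribution.

Put $s_n=n^{-1/5}$ and $r_n=n^{-1/20}$. Let $\iota$ be the vector of ones and $e_\ell$ the $\ell$th unit vector. Define
$$
\widehat{\mathrm{FF}}=\{c\in\widehat{\mathcal C}:\ c+s_n\iota-r_ne_\ell\notin\widehat{\mathcal C}\text{ for all }\ell\},
\qquad
\widehat{\mathrm{FAS}}=\bigcup_{c\in\widehat{\mathrm{FF}}}\widehat\Theta(c).
$$
Thus we keep a point if no assumption can be tightened appreciably, even after all assumptions are loosened slightly.

**Theorem 2.** Consider the model of section 2. Suppose assumption S holds.

1. For any $L$, $\sup_{\theta\in\mathrm{FAS}}\operatorname{dist}(\theta,\widehat{\mathrm{FAS}})\to0$ in probability.
2. If $L\le2$, then $d_H(\widehat{\mathrm{FAS}},\mathrm{FAS})\to0$ in probability.

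This result is pointwise in the distribution. It needs no interior point condition, and the estimator does not use $\lambda$ or the Lipschitz constant. We chose the tuning sequences to keep the proof simple.

Lemmas 4 and 7 in appendix C also imply that $\widehat\Theta(c+s_n\iota)$ is consistent for $\Theta(c)$ at every fixed $c\in\mathcal C$, for any $L$. So each nonempty identified set in theorem 1 can be estimated. The failure comes from taking their union over the frontier.

## 5 Conclusion

### Summary

In MP's heterogeneous effects model with bounded continuous outcomes and unrestricted finite instrument supports, the FAS for the ATE is consistently estimable under assumption S if and only if there are at most two instruments. With more instruments, one can still estimate a set that asymptotically contains the FAS. Recovering the FAS itself requires restrictions beyond infinite differentiability.

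### Future Research

Two questions remain. The first is whether a similar example exists with binary instruments, and how many would be needed. The second is which interpretable restrictions rule out the exact ties of section 3.3 and restore consistency.

## Appendix A: Related Literature

**Salvaging refuted models.** The model and the definitions of FF and FAS are MP's. Diegert, Masten, and Poirier (2026) develop the heterogeneous effects analysis further, including the FAS at a falsification point. Apfel and Windmeijer (2026) generalize the FAS in the linear model. Li, Kédagni, and Mourifié (2024) study discrete relaxations.

**Limits to estimation.** The closest lower bounds are those of Hounyo (2026) and Voronin (2025). Hounyo considers a finite menu of relaxations. He derives two-point and local asymptotic limits on learning which relaxations are minimal, and constructs uniformly valid confidence sets. Voronin shows that the value of a linear program with estimated coefficients has no uniformly consistent estimator, although it has a pointwise consistent one. Corollary 1 rules out pointwise consistency, which lower bounds of these kinds do not.

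**Methods.** The topological approach to consistent estimation, including the category argument behind corollary 1, is classical; see Le Cam and Schwartz (1960) and Dembo and Peres (1994). It is also classical that the efficient points of a compact convex set need not form a closed set in three dimensions (Arrow, Barankin, and Blackwell 1953). Our construction exploits a related phenomenon. The tolerances in section 4 follow the set expansion idea of Chernozhukov, Hong, and Tamer (2007).

## Appendix B: Proofs for Section 3

It suffices to treat $L=3$. Further instruments can be taken uniform and independent of everything else. Then $\Theta(c)$ depends only on $(c_1,c_2,c_3)$, and the FAS is unchanged.

### B.1 Construction

Let $\tau=\eta/4$, $\mu=\frac12-\tau$, and $\beta=\frac12-2\tau$.

**Zones.** Choose a smooth $g>0$ on $[0,1]$ with $\int g=\frac12+\tau$ and $\int_\tau^1g\le\tau/10$. Cut $[0,1]$ into consecutive intervals
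$$
E_1,\ldots,E_N,\ E_0,\ E_-,\ E_+=[\tau,1],
$$
each of $g$-mass at most $\tau/10$. Let $I_k$ be the middle third of $E_k$, except that $I_+=[1-\tau,1]$.

Choose $\delta>0$ smaller than a quarter of the shortest zone, and such that every interval of length $\delta$ has $g$-mass at most $\tau/100$. Let $W$ be the set of points of $E_0$ whose distance from $E_-$ is between $\delta/2$ and $\delta$.

**Marked values.** Let $J=2(N+3)$ and $p=1/J$. We mark some of the values of each instrument. Each marked value $v$ is assigned a set $S_v$ and a group.

| Value $v$ | Instrument | $S_v$ | Group |
|---|---|---|---|
| $a_i$, $1\le i\le N$ | $Z_1$ | $E_i$ | $i$ |
| $a_0$ | $Z_1$ | $E_0$ | I |
| $b_0$ | $Z_2$ | $E_-\cup E_+$ | I |
| $b_*$ | $Z_1$ | $E_-\cup E_+$ | II |
| $b_-$ | $Z_1$ | $E_-$ | III |
| $b_+$ | $Z_3$ | $E_+$ | III |

For $v\ne b_*$, choose a smooth $h_v:[0,1]\to[0,1]$ that vanishes on $S_v$ and equals one at distance $\delta/2$ or more from $S_v$. We make one exception. To the left of $E_-$, the function $h_{b_-}$ equals one before $W$, decreases strictly to zero across $W$, and is zero after $W$.

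Put $\bar h=\min\{h_{b_-},h_{b_+}\}$. This function is smooth, since it equals $h_{b_-}$ to the left of $E_+$ and vanishes on $E_-\cup E_+$.

**Scale.** Let
$$
\Gamma=1+\frac{2}{\min_k\int_{E_k}g},\qquad \bar s=2\max g+\max_k|I_k|^{-1}.
$$
Let $\sigma>0$ be sufficiently small relative to everything chosen so far. In particular,
$$
(N+3)\Gamma\sigma\le\tfrac12,\qquad \Gamma\sigma\bar s<\tfrac p2\min g. \tag{1}
$$
Constants in $O(\sigma)$ terms depend only on those earlier choices.

**Perturbation.** Let $\rho(t)=t/((1-t)p)$ and $t_n=\sigma(1+2^{-n})$. For $n\ge1$, the sets
$$
W_n=\{y\in W:\rho(t_n)<\bar h(y)<\rho(t_{n-1})\}
$$
are disjoint nonempty open intervals on which $\bar h<1/2$. Choose disjoint open intervals $W_n'\subseteq\{y\in W:\frac12<\bar h(y)<\frac34\}$.

Let $\psi_n\not\equiv0$ be smooth and compactly supported in $W_n\cup W_n'$, nonpositive on $W_n$ and nonnegative on $W_n'$, with $\int g\psi_n=0$. Scale it down so that $\|\psi_n\|_{C^n}\le2^{-n-2}$ and $\bar h+\psi_n>\rho(t_n)$ on $W_n$. Set
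$$
h_{b_*}=\bar h+\sum_n\omega_n\psi_n.
$$

**Shares.** For each marked $v$, choose a smooth $k_v:[0,1]\to[0,1]$ with $\int gk_v\ge(1+\tau)/2$, supported in the part of $E_1\cup\cdots\cup E_N$ where $h_v=1$. This is possible because the excluded set has $g$-mass less than $\tau/2$. Put
$$
q_v=p(h_v+\lambda_vk_v),
$$
where $\lambda_v\in[0,1-\tau]$ is fixed below. Then $q_v=0$ on $S_v$ and $0\le q_v\le(2-\tau)p$.

**Shortfalls.** Let $\varepsilon\in[0,\Gamma\sigma]^3$, and write $\varepsilon(v)=\varepsilon_\ell$ when $v$ is a value of $Z_\ell$. For each group $j$, define
$$
D_j(y,s)=\max_{v\text{ in group }j}\big(\varepsilon(v)s-g(y)q_v(y)\big)_+.
$$
By (1), we have the following fact.

> (∗) If $s\le\bar s$ and $h_v(y)\ge1/2$, then the term for $v$ is zero.

Also by (1), the map $s\mapsto s-\sum_jD_j(y,s)$ is strictly increasing. It equals $g(y)$ at a unique point $\underline f(y)\in[g(y),2g(y)]$. Put
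$$
Q_j(\varepsilon)=\int D_j(y,\underline f(y))\,dy,\qquad
F(\varepsilon)=1-\int\underline f=\mu-\sum_jQ_j(\varepsilon)=\mu-O(\sigma).
$$
Each $Q_j$ is continuous and nondecreasing in $\varepsilon$. By (∗), neither $\underline f$ nor $Q_j$ depends on the constants $\lambda_v$.

**Lemma 1.**

1. For $1\le i\le N$, $Q_i$ depends on $\varepsilon$ only through $\varepsilon_1$. Also, $Q_{\rm II}\le\varepsilon_1\tau/2$.
2. If $\varepsilon_3\le\varepsilon_1$, then $Q_{\rm III}\le Q_{\rm II}$. The inequality is strict if also $\varepsilon_1>\sigma$ and $\omega\notin\Omega_0$.
3. Suppose $\varepsilon_1\le t_n$ for every $n$ with $\omega_n=1$. Then every $Q_j$ has the same value as at $\omega=0$. If also $\varepsilon_3=\varepsilon_1$, then $Q_{\rm III}=Q_{\rm II}$.

*Proof.* Throughout, each $D_j$ is evaluated at $s=\underline f(y)$.

**Part 1.** Where $h_{a_i}<1$ we have $h_{b_0}=h_{b_+}=1$, so by (∗) neither $\varepsilon_2$ nor $\varepsilon_3$ matters there. Next, $D_{\rm II}\le2\varepsilon_1g$, and $D_{\rm II}$ vanishes outside a set of $g$-mass at most $\tau/5+\tau/100$.

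**Part 2.** We have
$$
D_{\rm III}\le(\varepsilon_1\underline f-gp\bar h)_+\le D_{\rm II}. \tag{2}
$$
The second inequality holds because $h_{b_*}\le\bar h$ outside the sets $W_n'$, while on those sets both sides vanish.

If $\varepsilon_1>\sigma$ and $\omega\notin\Omega_0$, pick $n$ with $\omega_n=1$ and $t_{n-1}\le\varepsilon_1$. On $E_0$ we have $D_{\rm I}\ge\varepsilon_1\underline f$, so $\underline f\ge g/(1-\varepsilon_1)$. Hence on $W_n$,
$$
\varepsilon_1\underline f\ge gp\rho(\varepsilon_1)>gp\bar h.
$$
The second inequality in (2) is therefore strict wherever $\psi_n<0$.

**Part 3.** At any point where $h_{b_*}\ne\bar h$, both functions exceed $\rho(\varepsilon_1)$. There, with or without the perturbation, $\underline f=g/(1-\varepsilon_1)$, $D_{\rm I}=\varepsilon_1\underline f$, and all other $D_j$ vanish. So the perturbation changes no $Q_j$. When $\varepsilon_3=\varepsilon_1$, both inequalities in (2) are equalities. ∎

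**The distribution $P_\omega$.** Let a superscript $\circ$ denote evaluation at $\varepsilon^\circ=(\sigma,\sigma,\sigma)$. Define
$$
m_i=Q_i^\circ+\sigma^2\ \ (1\le i\le N),\qquad
m_{\rm I}=Q_{\rm I}^\circ+\sigma(F^\circ-N\sigma),\qquad
m_{\rm II}=m_{\rm III}=Q_{\rm II}^\circ+\sigma\beta.
$$
These numbers lie in $(0,2\sigma]$. By lemma 1, they do not depend on $\omega$.

For $v$ in group $j$, choose $\lambda_v$ so that $\int gq_v=p-m_j$. This is possible because the integral is at most $(\frac12+\tau)p$ at $\lambda_v=0$, and at least $p(2-\tau)(1+\tau)/2>p$ at $\lambda_v=1-\tau$.

Now define $P_\omega$ as follows.

- The treated have mass $\frac12+\tau$ and outcome subdensity $g$. Given $X=1$ and $Y=y$, the instruments are independent. Each takes its marked value $v$ with probability $q_v(y)$, and is otherwise uniform on its unmarked values.
- The untreated have mass $\mu$. Their outcome is uniform on $[0,1]$ and independent of $Z$. For each $j$, a mass $m_j$ of them belongs to group $j$ and carries the marked value or values of that group. The rest carry no marked value. Any instrument not fixed in this way is independently uniform on its unmarked values.

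Every marked value has probability $p$, and hence so does every unmarked value. Each value occurs in both treatment groups. Each vector $z$ occurs among the treated on some $I_i$ with $1\le i\le N$.

On $W$, the conditional law of $(Z_2,Z_3)$ is constant, and $\int g\psi_n=0$. So neither the $\lambda_v$ nor the law of $(X,Z)$ depends on $\omega$. The $\psi_n$ have disjoint supports and summable $C^k$ norms for every $k$. This proves parts 1–3 of theorem 1.

### B.2 Reduction to a Finite System

Consider weights $w_k\ge0$, one for each zone, that satisfy $\sum_kw_k=F(\varepsilon)$ and
$$
\begin{aligned}
Q_i+\varepsilon_1w_i&\le m_i\quad(1\le i\le N), &&(i)\\
Q_{\rm I}+\varepsilon_1w_0+\varepsilon_2(w_-+w_+)&\le m_{\rm I}, &&(\mathrm I)\\
Q_{\rm II}+\varepsilon_1(w_-+w_+)&\le m_{\rm II}, &&(\mathrm{II})\\
Q_{\rm III}+\varepsilon_1w_-+\varepsilon_3w_+&\le m_{\rm II}. &&(\mathrm{III})
\end{aligned}
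$$
Let $\mathcal E$ be the set of $\varepsilon\in[0,\Gamma\sigma]^3$ at which this system has a solution. It is compact. It contains $\varepsilon^\circ$, as shown by $w_1=\cdots=w_N=\sigma$, $w_0=F^\circ-N\sigma$, and $w_\pm=0$.

**Lemma 2.**

1. Take a completion of $Y_1$ at $c$, and let $f$ be the implied density of $Y_1$. Put $\varepsilon_\ell=(p-c_\ell)_+$. Then $\varepsilon_\ell\le(\Gamma-1)\sigma$ for all $\ell$, $f\ge\underline f$ almost everywhere, and $w_k=\int_{E_k}(f-\underline f)$ solves the system.
2. Suppose that completion is also valid at $p\iota-\varepsilon'$, where $\varepsilon'\ge\varepsilon$ and $\varepsilon'(v)>\varepsilon(v)$ for some $v$ in group $j$. Then constraint $j$ is slack at this $w$.
3. Conversely, if $w$ solves the system at $\varepsilon$, then $f=\underline f+\sum_kw_k\mathbb 1_{I_k}/|I_k|$ is the density of $Y_1$ under a completion at $c=p\iota-\varepsilon$.
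4. For every $\varepsilon\in[0,\Gamma\sigma]^3$, the set of means of completions of $Y_0$ at $p\iota-\varepsilon$ contains $[\frac14,\frac34]$ and lies in $[\frac14-\frac\tau2,\frac34+\frac\tau2]$.

*Proof.* **Part 1.** Let $R_j$ be the subdensity of $Y_1$ among untreated units in group $j$, so that $\int R_j=m_j$. For $v$ in group $j$, the lower bound in $c$-dependence gives
$$
gq_v+R_j\ge\varepsilon(v)f.
$$
Integrating over $S_v$ and using $f\ge g$ gives $\varepsilon(v)\int_{S_v}g\le2\sigma$. This is the bound on $\varepsilon$.

The displayed inequality also gives $R_j\ge D_j(y,f)$. Since $f\ge g+\sum_jR_j$, we get $f\ge\underline f$. Moreover, $\int D_j(y,f)\le m_j$.

The function $D_j(y,\cdot)$ is convex, nondecreasing, and zero at zero. If $y\in S_v$ with $v$ in group $j$, then $D_j(y,\underline f)\ge\varepsilon(v)\underline f$. Convexity then gives
$$
D_j(y,f)\ge D_j(y,\underline f)+\varepsilon(v)(f-\underline f).
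$$
Within a group, the sets $S_v$ have disjoint interiors. So the left side of constraint $j$ is at most $\int D_j(y,f)\le m_j$.

**Part 2.** Choose $I_k\subseteq S_v$. On a subset of $I_k$ of positive measure, $f\le1/|I_k|\le\bar s$. There $D_j(y,f)=\varepsilon(v)f$ by (∗), and this rises strictly when $\varepsilon$ is replaced by $\varepsilon'$. Elsewhere $D_j(y,f)$ does not fall. Its integral at $\varepsilon'$ is at most $m_j$, so its integral at $\varepsilon$ is strictly less than $m_j$.

**Part 3.** On $I_k$, we have $h_v=0$ if $E_k\subseteq S_v$, and $h_v=1$ otherwise. Since $f\le\bar s$, fact (∗) shows that $\int D_j(y,f)$ equals the left side of constraint $j$.

Write $D_j$ for $D_j(y,f(y))$, and let $u=f-g-\sum_jD_j\ge0$. Then $\int u=\mu-O(\sigma)$. Give the untreated units in group $j$ the $Y_1$-subdensity
$$
R_j=D_j+\Big(m_j-\int D_j\Big)\frac{u}{\int u}.
$$
Give the remaining untreated units the subdensity $f-g-\sum_jR_j$, which is nonnegative because $\sum_jm_j<\mu$. Within each of these classes, let $Y_1$ be independent of $Z$.

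Given $Y_1=y$, a marked value $v$ has probability $(gq_v+R_j)/f$. This is at least $\varepsilon(v)$, and at most $(2-\tau)p+O(\sigma)\le2p-\varepsilon(v)$. So the marked values satisfy $c$-dependence.

The unmarked values of an instrument are equally likely given $Y_1$, and are at least as numerous as its marked values. Their conditional probabilities therefore also lie within $c_\ell$ of $p$.

**Part 4.** The outer interval is the no assumption bound. For the inner one, give the treated a $Y_0$ that is independent of $Z$ and has any density bounded below by $\tau$. Then $\mathbb P(X=1\mid Y_0)\ge\tau\,\mathbb P(X=1)$.

The conditional probability of each marked value is thus at least $\tau(p-2\sigma)\ge\Gamma\sigma$, and at most $p/(\frac12+\tau)\le2p-\Gamma\sigma$. The unmarked values are handled as in part 3. The mean of $Y_0$ among the treated can be any number in $(\frac\tau2,1-\frac\tau2)$, so $\mathbb E(Y_0)$ can be any number in $[\frac14,\frac34]$. ∎

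Lemma 2 has three consequences. The baseline model is falsified, since $p>\Gamma\sigma$. The set $\mathcal E$ lies in $[0,(\Gamma-1)\sigma]^3$ and is closed under lowering coordinates toward zero. Finally,
$$
\mathrm{FF}=\{p\iota-\varepsilon:\ \varepsilon\text{ is a maximal element of }\mathcal E\},
$$
which is nonempty by compactness.

### B.3 The Frontier

**Lemma 3.**

1. If $\omega\notin\Omega_0$, then at every maximal $\varepsilon\in\mathcal E$, every solution has $w_+=0$.
2. If $\omega\in\Omega_0$, then at some maximal $\varepsilon\in\mathcal E$, every value of $w_+$ in $[0,\beta-\tau]$ occurs in a solution.

*Proof of part 1.* We first show that $\varepsilon$ is not maximal if some solution has $w_+>0$ and (III) slack.

Raising $\varepsilon_3$ changes $\underline f$ and $D_j(y,\underline f)$ only on $\{h_{b_+}<1\}$. On this set, $h_{b_0}=h_{b_*}=0$ and $h_{a_i}=1$ for $0\le i\le N$. So if $F$ falls by $\Delta$, then $Q_1,\ldots,Q_N$ are unchanged, $Q_{\rm I}$ rises by $\varepsilon_2\Delta$, and $Q_{\rm II}$ rises by $\varepsilon_1\Delta$. Lowering $w_+$ by $\Delta$ offsets these changes exactly. For a small enough increase in $\varepsilon_3$, constraint (III) still holds by continuity.

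Now suppose a solution has $w_+>0$. The following four cases are exhaustive.

- *$\varepsilon_3>\varepsilon_1$.* Move half of $w_+$ to $w_-$. This makes (III) slack and affects no other constraint.
- *$\varepsilon_3\le\varepsilon_1$ and $\varepsilon_1>\sigma$.* Lemma 1 gives $Q_{\rm III}<Q_{\rm II}$. Hence (II) implies that (III) is slack.
- *$\varepsilon_3\le\varepsilon_1\le\varepsilon_2$.* Move half of $w_+$ to $w_0$. This preserves every constraint. Constraint (II) is now slack, because its left side has either fallen or is zero. By lemma 1, (III) is slack too.
- *$\varepsilon_3\le\varepsilon_1\le\sigma$ and $\varepsilon_2<\varepsilon_1$.* Then $\varepsilon^\circ\in\mathcal E$ dominates $\varepsilon$.

In each case, $\varepsilon$ is not maximal.

*Proof of part 2.* Take $t>\sigma$ close to $\sigma$, with $t\le t_n$ whenever $\omega_n=1$. By lemma 1, constraints (II) and (III) coincide at all points of the form $(t,e,t)$.

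**Step 1: $(t,t,t)\notin\mathcal E$.** At $\varepsilon^\circ$, add constraints $(1),\ldots,(N)$ and (I). The two sides are equal for every $w$ with total $F^\circ$. So no solution at $\varepsilon^\circ$ has (I) slack. If $(t,t,t)$ were in $\mathcal E$, parts 3 and 2 of lemma 2 would produce such a solution.

**Step 2: $(t,0,t)\in\mathcal E$.** At $(\sigma,0,\sigma)$, take $w_-=\beta/2$, $w_0=F-\beta/2$, and all other weights zero. Since $Q_j\le Q_j^\circ$ and $\mu-\beta/2<F^\circ-N\sigma$, every constraint is slack. The claim follows by continuity.

Let $e$ be the largest number with $(t,e,t)\in\mathcal E$. By step 1, $e<t$.

**Step 3: (II) binds in every solution at $(t,e,t)$.** By lemma 1, any solution has $w_i\le\sigma$ for $1\le i\le N$, and
$$
w_-+w_+\le m_{\rm II}/\sigma\le\beta+\tau/2.
$$
Hence $w_0\ge\tau/2-O(\sigma)>0$.

Suppose (II) is slack. Move a little mass from $w_0$ to $w_-$. Since $e<t$, constraints (I), (II), and (III) are then all slack. We can now raise $\varepsilon_2$ slightly and absorb the change in $F$ into $w_0$. By lemma 1, constraints $(1),\ldots,(N)$ are unaffected. This contradicts the choice of $e$.

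**Step 4: $(t,e,t)$ is maximal.** Suppose $\varepsilon'\in\mathcal E$ dominates it. Then $(t,\varepsilon_2',t)\in\mathcal E$, so $\varepsilon_2'=e$. Thus $\varepsilon_1'>t$ or $\varepsilon_3'>t$. By lemma 2, some solution at $(t,e,t)$ then has (II) or (III) slack. These are the same constraint, so this contradicts step 3.

Finally, step 3 and lemma 1 give, for $t$ close enough to $\sigma$,
$$
w_-+w_+=\frac{m_{\rm II}-Q_{\rm II}}t\ge\frac{\sigma\beta}t-\frac\tau2\ge\beta-\tau.
$$
Since $\varepsilon_1=\varepsilon_3$, the system involves $w_-$ and $w_+$ only through their sum. We may therefore split that sum arbitrarily. ∎

### B.4 Proofs of the Main Results

*Proof of theorem 1.* Only part 4 remains. If $w_+=0$, then
$$
0\le\mathbb E(Y_1)\le\tau+\int_{E_+}\underline f\le6\tau/5.
$$

Let $\omega\notin\Omega_0$. By lemmas 2 and 3, every $c\in\mathrm{FF}$ satisfies
$$
[-\tfrac34+2\tau,-\tfrac14]\subseteq\Theta(c)\subseteq[-\tfrac34-\tau,-\tfrac14+2\tau].
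$$

Let $\omega\in\Omega_0$. At the frontier point in part 2 of lemma 3, the completions in part 3 of lemma 2 place mass $w_+$ on $[1-\tau,1]$. So $\mathbb E(Y_1)$ takes every value between $6\tau/5$ and $(1-\tau)(\beta-\tau)\ge\frac12-4\tau$. Hence the FAS contains $[-\frac34+2\tau,\frac14-4\tau]$.

Without any assumptions,
$$
0\le\mathbb E(Y_1)\le\mu+\tau(\tfrac12+\tau)+\tfrac\tau{10}\le\tfrac12.
$$
So the FAS lies in $[-\frac34-\tau,\frac14+\tau]$. Since $\eta=4\tau$, the result follows. ∎

*Proof of corollary 1.* Let $\varphi_n:\Omega\to[0,1]$ be continuous, and suppose $\liminf_n\varphi_n\ge\gamma$ on $\Omega_0$. For each $k$, the set
$$
\bigcup_{n\ge k}\{\omega:\varphi_n(\omega)>\gamma-1/k\}
$$
is open and contains the dense set $\Omega_0$. The space $\Omega$ is compact and metrizable with no isolated points, and $\Omega_0$ is countable. By Baire's theorem,
$$
\limsup_n\varphi_n\ge\gamma\quad\text{on a dense }G_\delta\text{ set disjoint from }\Omega_0. \tag{3}
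$$
For any sample event $A_n$, the function $\varphi_n(\omega)=P_\omega^n(A_n)$ is continuous by part 3 of theorem 1.

For part 1, let $A_n$ be the event that $\widehat S_n$ meets $[0,\infty)$. The estimation error is at least $\frac14-\eta$ on $A_n^c$ when $\omega\in\Omega_0$, and on $A_n$ when $\omega\notin\Omega_0$. If $\limsup_nP_\omega^n(A_n^c)\ge\frac12$ for some $\omega\in\Omega_0$, we are done. Otherwise, apply (3) with $\gamma=\frac12$.

For part 2, apply (3) with $\gamma=1-\alpha$ to the event $\widehat S_n\supseteq[-\frac34+\eta,\frac14-\eta]$. ∎

*Proof of corollary 2.* Let $\varphi_M(\omega)$ be the indicator that $S_M$ meets $[0,\infty)$. By parts 1 and 3 of theorem 1, it depends on finitely many coordinates of $\omega$, so it is continuous. If $\varphi_M(\omega)=0$ infinitely often for some $\omega\in\Omega_0$, we are done. Otherwise, apply (3) with $\gamma=1$. ∎

## Appendix C: Proofs for Section 4

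We use Hoffman's (1952) bound. For each matrix $A$ there is a constant $H_A$ such that, whenever $\{u':Au'\ge b\}$ is nonempty,
$$
\operatorname{dist}\big(u,\{u':Au'\ge b\}\big)\le H_A\|(b-Au)_+\|\quad\text{for all }u.
$$
Assumption S holds throughout.

**Lemma 4.** Suppose $c^n\to c$, $\theta_n\in\Theta(c^n)$, and $\theta_n\to\theta$. Then $c\in\mathcal C$, and $\theta$ lies in the closure of $\Theta(c)$.

*Proof.* Take completions that generate $\theta_n$. Along a subsequence, the completions of $Y_x$ converge weakly to a vector measure $\nu$ with total mass $\pi$, and their means converge. The linear inequalities of definition 1 hold for $\nu$ at $c$, as inequalities between measures.

These inequalities hold separately for the two parts of the Lebesgue decomposition $\nu=f\,dy+\nu^s$. Thus $f\ge g_x$ and $f\in\mathcal K(c)$ almost everywhere, and $\nu^s(B)\in\mathcal K(c)$ for every Borel set $B$.

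Partition $[0,1]$ into short intervals, and spread $\nu^s(B)$ uniformly over each interval $B$. This gives a completion at $c$ whose mean is arbitrarily close to that of $\nu$. ∎

Now fix $x$ and $c\in\mathcal C$, and let
$$
\mathcal U(y)=\{u\in\mathcal K(c):u\ge g_x(y)\}.
$$
This set contains large multiples of $\pi$, so it is nonempty. It has the form $\{u:Au\ge b(y)\}$, with $A$ fixed and $b$ Lipschitz. By Hoffman's bound, $\mathcal U$ is Lipschitz in Hausdorff distance. A *selection* of $\mathcal U$ is an integrable function with $u(y)\in\mathcal U(y)$ almost everywhere.

**Lemma 5.** The set $\Pi$ of integrals of selections of $\mathcal U$ is a polyhedron. For $a$ in the dual cone of $\mathcal K(c)$,
$$
\min_{q\in\Pi}a'q=\int\min_{u\in\mathcal U(y)}a'u\,dy.
$$
The points of any bounded subset of $\Pi$ are integrals of uniformly bounded selections. In particular, a bounded completion exists at $c$.

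*Proof.* The recession cone of $\mathcal U(y)$ is $\mathcal K(c)$, whose dual cone is generated by the rows of $A$. Cut this dual cone by all hyperplanes spanned by rows of $A$. This gives finitely many full dimensional pieces $T$, which do not depend on $y$.

The normal cones at the vertices of $\mathcal U(y)$ are generated by rows of $A$. So each piece $T$ lies in one of them, and a single vertex $v_T(y)$ minimizes $a'u$ for all $a\in T$. The minimum values are Lipschitz in $y$ and $T$ is full dimensional, so $v_T$ is Lipschitz.

Let $\Pi'=\operatorname{conv}\{\int v_T\}+\mathcal K(c)$. This polyhedron satisfies the displayed formula. Hence, by separation, it contains the integral of every selection. Conversely, each of its points is the integral of a selection $\sum_T\alpha_Tv_T(y)+k$, with convex weights $\alpha_T$ and a constant $k\in\mathcal K(c)$. So $\Pi=\Pi'$. The constant $k$ stays bounded when the point does. ∎

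**Lemma 6.** Fix $c\in\mathcal C$ and $\ell$. There is a constant $H$ such that the following holds for all small $s>0$ and all $t\ge0$. If the vector with $\ell$th coordinate $t$ and other coordinates $c_k+s$ lies in $\mathcal C$, then so does the vector with $\ell$th coordinate $t+H\sqrt s$ and other coordinates $c_k$.

*Proof.* We may assume $t\le1$. Fix $x$, and define $\mathcal U$ and $\Pi$ with $c_\ell$ replaced by one. Then $\pi\in\Pi$.

Let $\Pi^*$ be the face of $\Pi$ that contains $\pi$ in its relative interior. Write $\Pi^*=\arg\min_{q\in\Pi}a'q$, where $a$ may be zero. Let $\zeta(y)$ be the minimum of $a'u$ over $\mathcal U(y)$, and let $\mathcal U^*(y)$ be the set of minimizers. By lemma 5, $a'\pi=\int\zeta$, and integrals of selections of $\mathcal U^*$ lie in $\Pi^*$. By Hoffman's bound, $\mathcal U^*$ is Lipschitz in Hausdorff distance.

**Step 1: an integral bound.** Let $f$ be a completion at the given vector. Then $f(y)$ violates the inequalities defining $\mathcal U(y)$ by at most $sf_\bullet(y)$. So its projection $\tilde f(y)$ onto $\mathcal U(y)$ satisfies $\int\|\tilde f-f\|=O(s)$.

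It follows that the nonnegative function $a'\tilde f-\zeta$ has integral $O(s)$. Applying Hoffman's bound to $\mathcal U^*(y)$ gives
$$
\int\operatorname{dist}(f(y),\mathcal U^*(y))\,dy=O(s).
$$

**Step 2: a uniform bound.** Partition $[0,1]$ into intervals with lengths between $\sqrt s$ and $2\sqrt s$. Let $\bar f$ be the average of $f$ on each interval. Distance to a convex set is convex, and $\mathcal U^*$ is Lipschitz. Therefore, uniformly in $y$,
$$
\operatorname{dist}(\bar f(y),\mathcal U^*(y))\le O(s)/\sqrt s+O(\sqrt s)=O(\sqrt s).
$$
Let $f^*(y)$ be the projection of $\bar f(y)$ onto $\mathcal U^*(y)$. Then $q=\int f^*$ lies in $\Pi^*$, and $\Delta=\|q-\pi\|=O(\sqrt s)$.

**Step 3: restoring the total.** If $\Delta=0$, put $f^{**}=f^*$. Otherwise, since $\pi$ is in the relative interior of $\Pi^*$, the point $\pi+\kappa(\pi-q)/\Delta$ lies in $\Pi^*$ for a fixed $\kappa>0$. By lemma 5, this point is the integral of a selection $u$ of $\mathcal U$ whose bound does not depend on $s$ or $f$. Put
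$$
f^{**}=(1-\alpha)f^*+\alpha u,\qquad\alpha=\frac{\Delta}{\kappa+\Delta}.
$$
This is a selection of $\mathcal U$ with integral $\pi$.

Uniformly in $y$, we have $f^{**}=(1-\alpha)\bar f+O(\sqrt s)$ and $f^{**}_\bullet\ge\lambda$. By convexity, $\bar f$ satisfies the constraints for $Z_\ell$ with parameter $t$. Hence $f^{**}$ satisfies them with parameter $t+O(\sqrt s)$. ∎

**Lemma 7.** Let $d_n=n^{-1/4}\log n$. With probability tending to one, the following holds for all $c$. Every point of $\Theta(c)$ is within $d_n$ of $\widehat\Theta(c+d_n\iota)$, and every point of $\widehat\Theta(c)$ is within $d_n$ of $\Theta(c+d_n\iota)$.

*Proof.* The histogram has bias $O(n^{-1/4})$, and the variances of its bin heights sum to $O(n^{-1/2})$. So $\|\hat g-g\|_\infty=O_p(n^{-1/4})$.

Fix $x$. Let $m_z=\mathbb P(X=1-x,Z=z)$, and let $\hat m_z$ be its sample analog. Map a completion $f$ to
$$
\hat f_z=\hat g_{xz}+(\hat m_z/m_z)(f_z-g_{xz}).
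$$
When $m_z=0$, both $\hat m_z$ and $f_z-g_{xz}$ vanish, and we omit the second term.

Then $\hat f\ge\hat g_x$ and $\int\hat f=\hat\pi$. Since $f_\bullet\ge\lambda$, we have $\|\hat f(y)-f(y)\|\le O_p(n^{-1/4})f_\bullet(y)$, uniformly in $f$ and $y$. So the conditional probabilities of $Z$, its marginal probabilities, and the mean of $Y_x$ all change by $O_p(n^{-1/4})$.

The reverse direction is the same. With probability tending to one, $\hat m_z>0$ whenever $m_z>0$, and $\sum_z\hat g_{xz}\ge\lambda/2$. ∎

*Proof of theorem 2.* It suffices to prove convergence along any sequence of samples that satisfy the conclusion of lemma 7. Note that $d_n=o(s_n)$ and $\sqrt{s_n}=o(r_n)$.

**Part 1.** Fix $c\in\mathrm{FF}$. Then $c+d_n\iota\in\widehat{\mathcal C}$. Suppose this point is not in $\widehat{\mathrm{FF}}$. By lemma 7, for some $\ell$,
$$
c+(s_n+2d_n)\iota-r_ne_\ell\in\mathcal C.
$$
By lemma 6, $c-\big(r_n-O(\sqrt{s_n})\big)e_\ell\in\mathcal C$. For large $n$, this contradicts the minimality of $c$.

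Hence every point of $\Theta(c)$ is eventually within $d_n$ of $\widehat{\mathrm{FAS}}$. Applying this to the points of an arbitrarily fine finite net of the bounded set FAS proves part 1.

**Part 2.** Let $c^n\in\widehat{\mathrm{FF}}$ and $\theta_n\in\widehat\Theta(c^n)$. We have $c_\ell^n\le1+r_n$, because values above one impose no restriction. Pass to a subsequence with $c^n\to c$ and $\theta_n\to\theta$. By lemmas 7 and 4, $c\in\mathcal C$ and $\theta$ lies in the closure of $\Theta(c)$. It remains to show that $c\in\mathrm{FF}$.

Let $L=1$, and suppose $c-\gamma\in\mathcal C$ for some $\gamma>0$. Then $c-\gamma+d_n\in\widehat{\mathcal C}$. For large $n$ this is below $c^n+s_n-r_n$, which contradicts $c^n\in\widehat{\mathrm{FF}}$.

Let $L=2$, and suppose $c$ is not minimal. After relabeling, $(c_1,c_2-\gamma)\in\mathcal C$ for some $\gamma>0$. We claim that
$$
(c_1^n+d_n,\ c_2-\gamma/2)\in\mathcal C\quad\text{for all large }n. \tag{4}
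$$
Let $c_1^*=\min\{t:(t,1)\in\mathcal C\}$, which exists by lemma 4. There are two cases.

- *$c_1=c_1^*$.* Since $c^n+d_n\iota\in\mathcal C$, we have $c_1^n+d_n\ge c_1^*=c_1$. This gives (4).
- *$c_1>c_1^*$.* For each $x$, take bounded completions at $(c_1,c_2-\gamma)$ and at $(c_1^*,1)$, using lemma 5. Mix them, with a small weight $\alpha>0$ on the second. Both outcome densities are bounded above and bounded away from zero. So the conditional law of $Z$ given $Y_x=y$ puts weight between $\alpha/B$ and $\alpha B$ on the second completion, for a constant $B$. The mixture is therefore a completion at
$$
\big(c_1-\alpha(c_1-c_1^*)/B,\ \ c_2-\gamma+\alpha B\big).
$$
Taking $\alpha B\le\gamma/2$ and using $c_1^n\to c_1$ gives (4).

By (4) and lemma 7, $(c_1^n+2d_n,\ c_2-\gamma/2+d_n)\in\widehat{\mathcal C}$. For large $n$, this point lies below $c^n+s_n\iota-r_ne_2$. That contradicts $c^n\in\widehat{\mathrm{FF}}$.

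Thus every limit point of $\widehat{\mathrm{FAS}}$ lies in the closure of the FAS. Together with part 1, this proves Hausdorff convergence. ∎
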